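# How Large Must a Boosting Linear Program Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** LPBoost lets a linear program (LP) choose the misclassification costs given to a weak learner, and its authors left open which LP is best for this purpose. We determine how large an LP must be for simplex-based column generation to boost efficiently. For $\ell$ examples and a weak learner of edge $\gamma$, the answer is $\Theta(\ell\log(1/\gamma))$ inequalities. We construct one fixed LP of this size on which plain column generation matches the iteration bound of entropy-regularized boosting. For every LP with at most $\ell(\log_2(1/\gamma)-15)$ inequalities, a weak learner can keep the soft margin negative for $\exp(\tilde\Omega((\gamma^2\ell)^{1/3}))$ iterations. The lower bound extends to stabilized methods, which rewrite the LP as they run, and gives a tradeoff that is tight up to a constant factor. With $S$ successive LPs, each with at most $K^\ell$ dual faces, $O(\gamma^{-2})$ columns suffice when $SK^2\gamma^2$ is large, and superpolynomially many are needed when it is small. For confidence-rated hypotheses and a single normalized LP, a lower bound of the same kind holds with exact pricing and any optimal dual solutions.

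**Keywords:** Boosting, Linear Programming, Column Generation, Extended Formulations, Soft Margin

## 1. Introduction

Grove and Schuurmans (1998) and Demiriz, Bennett and Shawe-Taylor (2002) showed that boosting can be carried out by column generation. An LP is solved over the weak hypotheses found so far, and its dual solution supplies the costs for the next call to the weak learner. Demiriz et al. found that the choice of LP matters greatly. Dual vertices of the hard margin LP are too sparse to be useful costs. Upper bounds on the costs helped, and lower bounds helped further. They closed by asking which LP formulation is best for boosting, and how it should be optimized.

The main theoretical responses have left linear programming behind. Warmuth, Glocer and Rätsch (2007) showed that LPBoost can need a number of iterations linear in the sample size. Logarithmic bounds were obtained by deriving the costs from a relative entropy (Warmuth et al., 2007, 2008; Shalev-Shwartz & Singer, 2010; Mitsuboshi et al., 2022). New LPs continue to be proposed and compared experimentally (Akkerman et al., 2025). In operations research, a standard remedy keeps the LP but adds a box or a piecewise linear penalty around a moving center (Marsten et al., 1975; du Merle et al., 1999; Ben Amor et al., 2009). Wang and Khir (2026) give a recent treatment with finite termination guarantees.

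Exponential examples are known for particular master problems, namely Kelley's method (Nesterov, 2004, Section 3.3.2) and the double oracle method (Zhang & Sandholm, 2024). They leave open whether some other small LP would work. The bounds that apply to all boosting algorithms are polynomial (Freund, 1995; Klein & Young, 2015). Exponential bounds for parallel boosting (Karbasi & Larsen, 2024; Lyu et al., 2024) require the queries within a round to be nonadaptive, whereas column generation reacts to every answer. To our knowledge, no earlier result relates the speed of column generation to the size of an arbitrary formulation.

In Section 2 we define a general LP formulation and state the main theorem. In Section 3 we construct a single LP that boosts, with $O(\log(1/\gamma))$ inequalities per example. In Section 4 we show how a coarser LP can be made to work by moving its center. Sections 5 and 6 prove that both constructions are optimal. The proof turns on sparsity: a weak learner can prevent many of its hypotheses from ever being tied, and this confines the costs to low-dimensional faces of the LP. Section 7 treats confidence-rated hypotheses, exact pricing and solvers that need not return vertices.

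## 2. LP Formulations of Boosting

Fix a training set $(x_1,y_1),\dots,(x_\ell,y_\ell)$ with $\ell\ge3$. We identify a weak hypothesis with its *column* $h\in[-1,1]^\ell$, whose $i$th entry is $y_i$ times its output on $x_i$. Classifiers have columns in $\{-1,1\}^\ell$. An *ensemble* is a convex combination $z=\sum_s a_sh_s$ of columns.

Let $\Delta$ be the set of distributions on the examples. For $1/\ell\le\nu\le1$, put

$$\Delta_\nu=\{u\in\Delta:\ u_i\le 1/(\nu\ell)\text{ for all }i\},\qquad \rho_\nu(z)=\min_{u\in\Delta_\nu}u\cdot z .$$

By duality, $\rho_\nu$ is the soft margin maximized by LPBoost. A *$\gamma$-weak learner* answers every query $u\in\Delta$ with a column whose *edge* $u\cdot h$ is at least $\gamma$. Its answer may depend on the history of the run.

**Definition 2.1.** *A* formulation *consists of a polyhedron $Q$ in any dimension, a cost vector $c$, and affine maps $u(y)\in\mathbb R^\ell$ and $\beta(y)\in\mathbb R$. Its* restricted master *for columns $h_1,\dots,h_t$ is*

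$$\min\ c\cdot y\quad\text{s.t.}\quad y\in Q,\qquad h_s\cdot u(y)\le\beta(y),\quad s=1,\dots,t. \tag{1}$$

*Its* size *is the number of inequalities defining $Q$. It has* resolution $K$ *if $Q$ has at most $K^\ell$ nonempty faces.*

Problem (1) is the dual of the general LP in which the weights $a\ge0$ enter only through the margins $\sum_s a_sh_s$ and the total weight $\sum_s a_s$. Auxiliary variables and equations are unrestricted, and constraints may couple the examples in any way.

A face is determined by its tight inequalities, so size $N$ implies resolution $2^{N/\ell}$. All the classification LPs of Demiriz et al. have resolution 3. Suppose instead that each $u_i$ lies in an interval and carries a convex penalty with $k$ linear pieces. Each penalty has a planar epigraph with at most $2k+4$ nonempty faces, and imposing $\sum_i u_i=1$ cannot increase the number of faces of their product. Such a formulation therefore has resolution $2k+4$.

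To include stabilized methods, we allow the LP to be rewritten.

**Definition 2.2.** *An* $(S,K)$-booster *runs in at most $S$ stages. At the start of a stage it announces a formulation of resolution $K$ and a starting distribution. Each query in that stage is either the starting distribution or a distribution that is a positive multiple of $u(y)$, where $y$ is a vertex of the feasible set of (1) with all columns generated so far. The formulations, vertices and ends of stages may be chosen by any randomized rule using the whole history.*

LPBoost with a simplex solver is a $(1,3)$-booster. AdaBoost fits the definition with $K=1$ and one stage per query. Our main result is the following.

**Theorem 2.1.** *There is an absolute constant $C$ such that the following hold for $0<\gamma\le1$ and $S,K\ge1$.*

*(a) For each $\nu$ there is a single formulation of size at most $C\ell\ln(2/\gamma)$ on which column generation, with any $\gamma$-weak learner and any optimal solutions, attains $\rho_\nu\ge\gamma/2$ within $\lceil1200\gamma^{-2}\ln(2/\nu)\rceil$ queries.*

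*(b) If $K\ge10$ and $SK^2\gamma^2\ge2^{17}$, there is an $(S,K)$-booster that attains $\rho_{1/2}\ge\gamma/2$ within $640\gamma^{-2}$ queries to any $\gamma$-weak learner.*

*(c) Suppose that $SK^2\gamma^2\le2^{-30}$, and let $T\ge2$ be an integer with*

$$\gamma^2\ell\ \ge\ C\,\ln^2\ell\ \ln^3T. \tag{2}$$

*For every $(S,K)$-booster there is a randomized $\gamma$-weak learner with columns in $\{-1,1\}^\ell$ for which the following holds with probability at least $2/3$. Every ensemble of the first $T$ columns has $\rho_\nu\le-\gamma/2$ for all $\nu\le1/2$, and misclassifies at least $\gamma\ell/4$ examples.*

If a run ends early, "the first $T$ columns" means all of its columns.

With $S=1$, part (c) covers every formulation of size at most $\ell(\log_2(1/\gamma)-15)$, so the size in (a) is of optimal order. Parts (b) and (c) also show that, at $\nu=1/2$, a fixed separable penalty needs $\Theta(1/\gamma)$ linear pieces. A penalty with a bounded number of pieces must be rewritten $\Omega(\gamma^{-2})$ times. In the worst case this is as often, up to a constant, as an entropy-based method calls the weak learner.

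## 3. A Compact Boosting LP

We seek a regularizer that is as convex as the negative entropy, has the same range, and has a small polyhedral approximation. We build it along a binary tree, in the manner of the dilated regularizers of Hoda et al. (2010), from the square-root splitting criterion of Kearns and Mansour (1999).

### 3.1. LP Formulation

Place the examples at the leaves of a complete binary tree of depth $D=\lceil\log_2\ell\rceil$, and give the unused leaves mass zero. For $u\in\Delta$ and an internal node $v$, let $\mu_v^-,\mu_v^+$ be the masses below its two children, and let $\mu_v=\mu_v^-+\mu_v^+$. Define

$$R(u)=\sum_v\Big(\mu_v-2\sqrt{\mu_v^-\mu_v^+}\Big).$$

Each square root is described by a three-dimensional second-order cone, to which the following result applies.

**Theorem 3.1** (Ben-Tal & Nemirovski, 2001). *For $0<\delta\le1$ there is a cone $\Pi_\delta\subset\mathbb R^3$, the projection of a polyhedral cone with $O(\ln(2/\delta))$ variables and inequalities, such that*

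$$\{(r,w,m):\sqrt{r^2+w^2}\le m\}\ \subseteq\ \Pi_\delta\ \subseteq\ \{(r,w,m):\sqrt{r^2+w^2}\le(1+\delta)m\}.$$

Given an accuracy $0<\epsilon\le1$, set

$$B=2\ln(2/\nu),\qquad \eta=\frac{\epsilon}{4B},\qquad \alpha=\frac{\epsilon^2}{32}.$$

For a node $v$ at height $j\ge1$, set $\delta_v=\alpha^24^{-j}/3$. The restricted master is

$$\begin{array}{ll}\min&\beta+\eta\sum_v(\mu_v-w_v)\\ \text{s.t.}&h_s\cdot u\le\beta,\quad s=1,\dots,t,\\ &u\in\Delta_\nu,\qquad(\mu_v^--\mu_v^+,\ w_v,\ \mu_v)\in\Pi_{\delta_v}\ \text{ for all }v.\end{array} \tag{3}$$

Its size is $2\ell+\sum_{j=1}^D2^{D-j}\,O(j+\ln(1/\alpha))=O(\ell\ln(2/\epsilon))$, for every $\nu$.

### 3.2. Properties of the LP Formulation

**Lemma 3.1.** *On $\Delta_\nu$ we have $0\le R\le B$, and $R$ is 1-strongly convex with respect to the 1-norm.*

*Proof.* Write $\pi_v=\mu_v^-/\mu_v$, with nodes of mass zero contributing zero below. Let $H$ be the binary entropy in nats, and let $r(\pi)=1-2\sqrt{\pi(1-\pi)}\ge0$. Then $R(u)=\sum_v\mu_vr(\pi_v)$. By the chain rule, the entropy of $u$ is $\mathrm{Ent}(u)=\sum_v\mu_vH(\pi_v)$.

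By Pinsker's inequality, $r(\pi)\le(2\pi-1)^2\le2(\ln2-H(\pi))$. The masses at each height sum to one, and $\mathrm{Ent}(u)\ge\ln(\nu\ell)$. Hence $R(u)\le2(D\ln2-\ln(\nu\ell))\le B$.

With $s=\pi(1-\pi)\le1/4$, we have $(r+H)''=\tfrac12s^{-3/2}-s^{-1}\ge0$. Thus $R+\mathrm{Ent}$ is a sum of perspectives of a convex function, and is convex. Since $-\mathrm{Ent}$ is 1-strongly convex on $\Delta$ in the 1-norm, so is $R$. ∎

For fixed $u$, the largest feasible $w_v$ in (3) exceeds $2\sqrt{\mu_v^-\mu_v^+}$ by an amount between $0$ and $\sqrt{3\delta_v}\,\mu_v=\alpha2^{-j}\mu_v$. Thus (3) minimizes $\max_{s\le t}h_s\cdot u+\eta\tilde R(u)$ over $\Delta_\nu$, for a function $\tilde R$ with

$$R-\alpha\le\tilde R\le R. \tag{4}$$

This is accurate enough for a progress argument of the kind used by Warmuth et al. (2008).

**Theorem 3.2.** *Run column generation on (3) from the uniform distribution, using any optimal solutions. Suppose every returned column has edge at least $\gamma$. Once $t\ge300\epsilon^{-2}\ln(2/\nu)$, or as soon as a returned column fails to cut off the current solution, the multipliers of the column constraints form an ensemble with $\rho_\nu\ge\gamma-\epsilon$.*

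*Proof.* Let $G_t(u)=\max_{s\le t}h_s\cdot u+\eta R(u)$, and let its minimum over $\Delta_\nu$ be $V_t$, attained at $\bar u_t$. Let $\tilde V_t\ge V_t-\eta\alpha$ be the value of (3). The multipliers sum to one because $\beta$ is free. By duality their ensemble $z$ satisfies

$$\tilde V_t=\min_{u\in\Delta_\nu}\big(z\cdot u+\eta\tilde R(u)\big)\le\rho_\nu(z)+\eta B .$$

Since $\eta(\alpha+B)\le\epsilon/2$, it suffices to have $e_t:=\gamma-V_t\le\epsilon/2$. If a returned column fails to cut off the current solution, then $\beta\ge\gamma$ and $\tilde V_t\ge\gamma-\eta\alpha$, which also suffices.

By (4), the next query $u_{t+1}$ satisfies $G_t(u_{t+1})\le V_t+\eta\alpha$. Strong convexity gives $\|u_{t+1}-\bar u_t\|_1\le\sqrt{2\alpha}=\epsilon/4$. Put $d=\|\bar u_{t+1}-\bar u_t\|_1$. Then

$$V_{t+1}\ge h_{t+1}\cdot\bar u_{t+1}\ge\gamma-\epsilon/4-d,\qquad V_{t+1}\ge G_t(\bar u_{t+1})\ge V_t+\eta d^2/2 .$$

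If $e_{t+1}>\epsilon/2$, the first inequality gives $d\ge e_{t+1}/2$, and the second gives $e_t-e_{t+1}\ge\eta e_{t+1}^2/8$.

The sequence $e_t$ is nonincreasing and at most 2. For $x\ge\epsilon/2$, at most $1+8/(\eta x)$ of its terms lie in $(x,2x]$. Summing over $x=2^j\epsilon/2<2$, the number of terms above $\epsilon/2$ is at most

$$\log_2(8/\epsilon)+32/(\eta\epsilon)<300\epsilon^{-2}\ln(2/\nu).\qquad∎$$

Taking $\epsilon=\gamma/2$ proves Theorem 2.1(a). The LP itself depends only on $\ell$, $\nu$ and $\epsilon$. If the base learner maximizes the edge over a class, we may take $\gamma$ to be the optimal soft margin of that class, so (3) solves the original LPBoost problem to accuracy $\epsilon$.

## 4. A Stabilized LPBoost Algorithm

We now trade resolution for stages, using a level method (Lemaréchal et al., 1995) with a piecewise linear penalty. For an integer $k\ge1$, put $\delta=k\gamma/12$ and

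$$\Omega=\{0\}\cup\{\pm j\delta/k,\ \pm k\delta/j:\ 1\le j\le k\},\qquad\varphi(r)=\max_{\omega\in\Omega}(2\omega r-\omega^2)=r^2-d(r)^2,$$

where $d(r)$ is the distance from $r$ to $\Omega$. The function $\varphi$ is nonnegative and has $4k-1$ pieces. Its grid is uniform near zero and harmonic farther out. For a center $u^\circ$, define

$$\Phi(u)=\frac1\ell\sum_i\varphi\big(\ell(u_i-u_i^\circ)\big).$$

**Algorithm 4.1 (Stabilized LPBoost).**

> $P\leftarrow\Delta_\nu$, $\ u^\circ\leftarrow(1/\ell,\dots,1/\ell)$
>
> WHILE $P\ne\emptyset$
>
> &emsp; *Solve the restricted master:* $u\leftarrow$ a basic optimal solution of the LP $\min_P\Phi$
>
> &emsp; If $\Phi(u)>\delta^2$, *start a new stage:* $u^\circ\leftarrow$ the Euclidean projection of $u^\circ$ onto $P$
>
> &emsp; Otherwise, *query* $u$, receive $h$, and set $P\leftarrow\{v\in P:h\cdot v\le\gamma/2\}$
>
> END
>
> Return the ensemble of generated columns that maximizes $\rho_\nu$.

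Each stage uses one formulation, with $\beta=\gamma/2$ and resolution $8k+2$.

**Theorem 4.1.** *With any $\gamma$-weak learner, Algorithm 4.1 returns an ensemble with $\rho_\nu>\gamma/2$. It uses at most $\lceil144/(\nu k^2\gamma^2)\rceil$ stages and at most $320/(\nu\gamma^2)$ queries.*

*Proof.* When $P$ is empty, the margin claim follows from the minimax theorem.

Write $\|v\|_*^2=\ell\sum_iv_i^2$. Since $\Phi(u)\le\|u-u^\circ\|_*^2$, each projection moves the center by more than $\delta$ in this norm. Take a point in the set $P$ used for the $n$th projection. It belongs to all the earlier sets, so each of these $n$ projections reduces its squared distance from the center by more than $\delta^2$. That squared distance starts below $1/\nu$. Hence $n<X:=1/(\nu\delta^2)=144/(\nu k^2\gamma^2)$, which bounds the number of stages.

To count queries, we first show that

$$d(r)\le\frac{\delta}{2k}+\frac{\varphi(r)}{k\delta}. \tag{5}$$

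By symmetry take $r\ge0$. The case $r\le\delta$ is immediate. If $\omega=k\delta/(j+1)\le r\le k\delta/j$ with $1\le j<k$, then

$$d(r)\le\frac{k\delta}{2j(j+1)}\le\frac{\omega^2}{k\delta}\le\frac{\varphi(r)}{k\delta}.$$

If $r\ge k\delta$, then $\varphi(r)=k\delta(2r-k\delta)\ge k\delta\,d(r)$.

Next, for every subgradient $s\in\partial\varphi(r)$,

$$\varphi(r')-\varphi(r)-s(r'-r)\ \ge\ \big(|r'-r|-d(r)-d(r')\big)_+^2 . \tag{6}$$

The left side is affine in $s$, so it is enough to take $s=2\omega$ with $\omega$ a nearest grid point to $r$. The left side then equals $(r'-\omega)^2-d(r')^2\ge(|r'-\omega|-d(r'))^2$, and the triangle inequality gives (6).

Let $u,u'$ be consecutive queries in one stage, and put $r_i=\ell(u_i-u_i^\circ)$ and $r_i'=\ell(u_i'-u_i^\circ)$. The new column has edge at least $\gamma$ on $u$ and at most $\gamma/2$ on $u'$. So the average of $|r_i'-r_i|$, which is $\|u'-u\|_1$, is at least $\gamma/2$. By (5), the averages of $d(r_i)$ and $d(r_i')$ are each at most $3\delta/(2k)=\gamma/8$.

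The point $u$ minimizes $\Phi$ over a convex set containing $u'$. Hence there are $s_i\in\partial\varphi(r_i)$ with $\sum_is_i(r_i'-r_i)\ge0$. Averaging (6) and applying Jensen's inequality gives

$$\Phi(u')-\Phi(u)\ge\gamma^2/16 .$$

A stage therefore has at most $1+16\delta^2/\gamma^2=1+k^2/9$ queries. If $X\ge1$, the total is at most $2X(1+k^2/9)\le320/(\nu\gamma^2)$. If $X<1$, there is one stage. In that stage $\Phi\le1/\nu$, so there are at most $1+16/(\nu\gamma^2)$ queries. ∎

Theorem 2.1(b) follows with $\nu=1/2$ and $k=\lfloor K/10\rfloor\ge K/20$.

## 5. Faces, Ties, and Sparsity

Demiriz et al. observed that a hard margin LP with few hypotheses has dual vertices with few nonzero costs. The corresponding fact for a general formulation is as follows.

**Lemma 5.1.** *If $y$ is a vertex of the feasible set of (1) at which at most $\kappa$ column constraints are tight, then $y$ lies in a face of $Q$ of dimension at most $\kappa$.*

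*Proof.* Let $F$ be the face of $Q$ with $y$ in its relative interior. If $\dim F>\kappa$, some nonzero direction parallel to $F$ preserves all the tight column constraints. Small steps both ways along it are feasible, so $y$ is not a vertex. ∎

We need two more facts. Low-dimensional faces stay away from a random distribution, and a weak learner can keep $\kappa$ small for a very long time.

### 5.1. Distance from Low-Dimensional Faces

The first fact is a volume estimate. Comparing a face count with a volume is also how Ben-Tal and Nemirovski (2001) bound the size of polyhedral approximations from below.

**Lemma 5.2.** *Let $1/\ell\le\gamma\le1/9$ and $\delta>0$. Let $q$ be uniform on a box in $[2/3,4/3]^\ell$ of volume at least $(\delta/(3e))^\ell$, and put $p=q/\|q\|_1$. For every linear subspace $L$ of dimension at most $\ell/\ln\ell$,*

$$\Pr\big[\ \|u-p\|_1<20\gamma\ \text{ for some }u\in L\cap\Delta\ \big]\le(2^{12}\gamma/\delta)^\ell .$$

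*Proof.* On this event, $q$ is within 1-norm distance $27\gamma\ell$ of $\|q\|_1u$, a point of $L$ of norm at most $4\ell/3$. The set of such points has a $3\gamma\ell$-cover of size at most $(1+8/(9\gamma))^{\dim L}\le\ell^{\dim L}\le e^\ell$. A 1-norm ball of radius $30\gamma\ell$ has volume $(60\gamma\ell)^\ell/\ell!\le(60e\gamma)^\ell$. The probability is therefore at most $(180e^3\gamma/\delta)^\ell$, and $180e^3<2^{12}$. ∎

### 5.2. A Covering Bound on Ties

The columns that are tight at a feasible point of (1) are tied for the largest edge. Suppose that each new column is at least a constant times as likely to overshoot any given level as to land near it. For fixed costs, a large tie for first place is then unlikely. Exponential perturbations are used for a similar reason by Kalai and Vempala (2005).

We need the conclusion for all costs at once, with adaptively chosen columns. For this we use the mistake-driven covers of Zhang (2002), in the sequential form of Ben-David et al. (2009).

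**Lemma 5.3.** *Let $W\subseteq\Delta$ be closed and convex and contain the uniform distribution. Let $0<\sigma\le1$ and $T\ge2$. Let $h_1,\dots,h_T\in[-1,1]^\ell$ be adapted to a filtration $(\mathcal F_t)$, and call $t$* regular *if a given event $E_t\in\mathcal F_t$ occurs. Suppose that the conditional laws satisfy, for all $w\in W$ and $b\in\mathbb R$,*

$$\Pr\big[E_t,\ |w\cdot h_t-b|\le2\sigma\ \big|\ \mathcal F_{t-1}\big]\ \le\ 48\,\Pr\big[w\cdot h_t>b+2\sigma\ \big|\ \mathcal F_{t-1}\big]. \tag{7}$$

*Then with probability at least $15/16$, for all $u\in W$ and $t\le T$, the maximum of $u\cdot h_s$ over $s\le t$ is attained by at most $\kappa=O(\sigma^{-2}\ln\ell\,\ln T)$ regular indices. The implied constant is absolute.*

*Proof.* A *code* is a vector $e\in\{-1,0,1\}^T$. It defines distributions $w_1,w_2,\ldots\in W$, with $w_1$ uniform. If $e_s=0$, then $w_{s+1}=w_s$. Otherwise, let $\tilde w$ be the distribution with $\tilde w_i\propto w_{s,i}\exp(\sigma e_sh_{s,i})$, and let $w_{s+1}$ minimize the relative entropy $\mathrm{KL}(\cdot\|\tilde w)$ over $W$. For a fixed code, $w_s$ is $\mathcal F_{s-1}$-measurable.

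Given $u\in W$ and a realization of the columns, choose a code recursively. Let $e_s$ be the sign of $h_s\cdot(u-w_s)$ if this exceeds $\sigma$ in absolute value, and zero otherwise. The Pythagorean inequality for relative entropy (Csiszár, 1975) gives $\mathrm{KL}(u\|w_{s+1})\le\mathrm{KL}(u\|\tilde w)$. So, by Hoeffding's lemma, whenever $e_s\ne0$,

$$\mathrm{KL}(u\|w_s)-\mathrm{KL}(u\|w_{s+1})\ge\sigma e_sh_s\cdot(u-w_s)-\sigma^2/2>\sigma^2/2 .$$

Since $\mathrm{KL}(u\|w_1)\le\ln\ell$, this code has at most $M=\lfloor2\sigma^{-2}\ln\ell\rfloor$ nonzero entries. It also satisfies

$$|h_s\cdot(u-w_s)|\le\sigma\quad\text{whenever }e_s=0. \tag{8}$$

Now fix any code with at most $M$ nonzero entries and any $b\in\sigma\mathbb Z\cap[-1,1]$. There are at most $3\sigma^{-1}(2T+1)^M$ such pairs. Let $N_s$ be the event that $s$ is regular and $|w_s\cdot h_s-b|\le2\sigma$. Let $O_s$ be the event $w_s\cdot h_s>b+2\sigma$. By (7),

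$$Z_t=\prod_{s\le t,\ e_s=0}\Big(1+\tfrac1{48}\mathbf 1_{N_s}-\mathbf 1_{O_s}\Big)$$

is a nonnegative supermartingale with $Z_0=1$. By the maximal inequality and a union bound, with probability at least $15/16$ all these processes stay below $\Theta=48\sigma^{-1}(2T+1)^M$.

On this event take any $u$ and $t$. Use the code of $u$, and choose $b$ within $\sigma$ of $\max_{s\le t}u\cdot h_s$. Consider the indices $s\le t$ with $e_s=0$. By (8), $O_s$ occurs for none of them, and $N_s$ occurs for every regular maximizer among them. If there are $n$ such maximizers, then $(49/48)^n\le Z_t<\Theta$. We may therefore take $\kappa=M+49\ln\Theta$. ∎

## 6. The Lower Bound for Classification

We now prove Theorem 2.1(c). The weak learner keeps a hidden distribution $p$ on which its answers have negative edge. It can do so as long as no query comes close to $p$. When the LP is rewritten, it moves $p$ by a small random step. Set

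$$\delta=2^{13}K\gamma,\qquad\Lambda=\lceil\log_2(16T)\rceil,\qquad m=\Big\lfloor\frac{\gamma\ell}{4\Lambda}\Big\rfloor,\qquad\sigma=\frac m{200\ell}.$$

The hypothesis gives $S\delta^2\le1/16$ and $\gamma\le2^{-15}$. For $C$ large, (2) gives $m\ge1$, and hence $\sigma\ge\gamma/(1600\Lambda)$. With $\kappa$ as in Lemma 5.3, it also gives

$$\gamma\ell\ge4,\qquad\kappa+1\le\ell/\ln\ell,\qquad2S\,2^{-\ell}\le\tfrac1{16},\qquad Te^{-32\gamma^2\ell}\le\tfrac1{16}. \tag{9}$$

### 6.1. The Weak Learner

Start with $x^0=0\in\mathbb R^\ell$. After stage $j$ has been announced, draw independent $\xi^j_i$ uniformly from $[-1,1]$ and put

$$x_i^j=x_i^{j-1}+\delta\,(1-|x_i^{j-1}|)\,\xi^j_i,\qquad q^j=\mathbf 1+x^j/3,\qquad p^j=q^j/\|q^j\|_1 .$$

If fewer than $S$ stages occur in the first $T$ rounds, continue the walk to step $S$ afterwards. We always have $q^j\in[2/3,4/3]^\ell$, so $1/(2\ell)\le p_i^j\le2/\ell$.

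Let $p=p^j$ during stage $j$. Call a query $u$ *far* if $\|u-p\|_1\ge20\gamma$, and *near* otherwise. A near query is answered by the column $\mathbf 1$. We will show that with probability at least $2/3$ this never happens.

For a far query, sort the examples by decreasing $u_i/p_i$. Join the points $(p(A),u(A)-p(A))$, where $A$ runs through the prefixes of this order. The resulting function on $[0,1]$ is concave, vanishes at both ends, and has maximum $\|u-p\|_1/2\ge10\gamma$. Its value at $s$ is thus at least $10\gamma\min(s,1-s)$.

Since $p_i\le\gamma/2$, some prefix has $1/2-2\gamma\le p(A)\le1/2-3\gamma/2$. For this prefix, $u(A)\ge p(A)+10\gamma/4\ge(1+\gamma)/2$. The column $g^0$ that equals $1$ on $A$ and $-1$ elsewhere therefore satisfies

$$u\cdot g^0\ge\gamma,\qquad p\cdot g^0\le-3\gamma .$$

Obtain $g^{n+1}$ from $g^n$ by setting the entries in a uniformly random set of $m$ positions to $1$. Independently, let $J$ be the number of heads before the first tail of a fair coin, truncated at $\Lambda$. The weak learner returns $h=g^J$. Each step raises $p\cdot g^n$ by at most $4m/\ell\le\gamma/\Lambda$, so

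$$u\cdot g^n\ge\gamma,\qquad p\cdot g^n\le-2\gamma\qquad(0\le n\le\Lambda). \tag{10}$$

In particular, this is a $\gamma$-weak learner.

### 6.2. Properties of the Run

We bound the probabilities of five bad events.

*(i) Truncation.* Some round has $J=\Lambda$ with probability at most $T2^{-\Lambda}\le1/16$.

*(ii) A large tie.* Call a round regular if its query is far and $J<\Lambda$. If the run ends early, pad it with irregular rounds. Let $\mathcal F_{t-1}$ contain the history through the $t$th query, including the current $p$. We verify (7) for

$$W=\Big\{w\in\Delta:\ \sum_i\big(\tfrac1{2\ell}-w_i\big)_+\le\tfrac1{16}\Big\}.$$

For a near query the left side of (7) is zero, so consider a far one. Fix $w\in W$ and $n<\Lambda$. At most $\ell/4$ coordinates have $w_i<1/(4\ell)$. At least $\ell/3$ entries of $g^n$ equal $-1$, because $p\cdot g^n<0$ and the entries of $p$ differ by a factor of at most two. Hence at least $\ell/12$ coordinates have both $g_i^n=-1$ and $w_i\ge1/(4\ell)$.

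The number of these coordinates in the next random set is at most $m$ and has mean at least $m/12$. It is therefore at least $m/24$ with probability at least $1/24$, conditionally on $g^n$. In that case

$$w\cdot g^{n+1}-w\cdot g^n\ge m/(48\ell)>4\sigma .$$

It follows that

$$\Pr\big[|w\cdot g^n-b|\le2\sigma\big]\le24\Pr\big[w\cdot g^{n+1}>b+2\sigma\big].$$

Multiply by $\Pr[J=n]\le2\Pr[J=n+1]$ and sum over $n<\Lambda$ to obtain (7). The conclusion of Lemma 5.3 thus fails with probability at most $1/16$.

*(iii) The walk approaches the boundary.* Put $B_j=\sum_i\phi(x_i^j)$, where $\phi(x)=-\ln(1-x^2)$. This is a nonnegative submartingale. Since $\delta\le1/4$, we have $\phi''\le8/(1-|x|)^2$ along any step from $x$. Taylor's theorem gives $\mathbb EB_j\le\mathbb EB_{j-1}+4\delta^2\ell/3$. By Doob's inequality, $\max_jB_j\ge\ell$ has probability at most $4S\delta^2/3\le1/12$.

*(iv) The walk approaches a low-dimensional face.* If $B_{j-1}<\ell$, then $\prod_i(1-|x_i^{j-1}|)\ge(2e)^{-\ell}$. Given the history through the announcement of stage $j$, the vector $q^j$ is then uniform on a box of volume at least $(\delta/(3e))^\ell$.

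Let $\mathcal L_j$ contain the span of the starting distribution of stage $j$. Let it also contain the span of $u(F)$ for each face $F$ of that stage's polyhedron, whenever this span has dimension at most $\ell/\ln\ell$. There are at most $2K^\ell$ such subspaces. The bad event is that, for some $j$, we have $B_{j-1}<\ell$ and a member of $\mathcal L_j$ contains a distribution near $p^j$. By Lemma 5.2 and (9), its probability is at most $S\cdot2K^\ell(2K)^{-\ell}\le1/16$.

*(v) Later steps favor an old column.* Suppose $h_t$ is generated in stage $j$, and condition on the history through round $t$. Then $h_t\cdot(q^S-q^j)$ is a sum of at most $S\ell$ martingale differences, each bounded by $\delta/3$. By Azuma's inequality, it exceeds $2\gamma\ell/3$ with probability at most

$$\exp\big(-2\gamma^2\ell/(S\delta^2)\big)\le e^{-32\gamma^2\ell}.$$

By (9), this happens for some $t\le T$ with probability at most $1/16$.

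The five probabilities sum to at most $1/3$. Suppose that none of the events occurs.

We claim that all of the first $T$ queries are far. Otherwise let $u$ be the first near query, made in stage $j$. All earlier rounds are regular, by (i). We have $u\in W$, since

$$\sum_i\big(\tfrac1{2\ell}-u_i\big)_+\le\sum_i(p_i^j-u_i)_+<10\gamma .$$

By (iv), $u$ is not the starting distribution, so it comes from a vertex $y$. Every column tight at $y$ has the largest edge on $u$ among the columns so far, so by (ii) there are at most $\kappa$ of them. Lemma 5.1 puts $y$ in a face $F$ of dimension at most $\kappa$. The span of $u(F)$ contains $u$ and has dimension at most $\kappa+1$, so it belongs to $\mathcal L_j$. This contradicts (iv).

Hence every column satisfies (10) in its own stage. By (v),

$$h_t\cdot q^S\le-2\gamma\cdot\frac{2\ell}3+\frac{2\gamma\ell}3=-\frac{2\gamma\ell}3 .$$

Every ensemble $z$ therefore has $p^S\cdot z\le-\gamma/2$. Since $p^S\in\Delta_{1/2}$, we get $\rho_\nu(z)\le-\gamma/2$ for all $\nu\le1/2$. Since $z_i\ge-1$, the examples with $z_i<0$ have $p^S$-mass at least $\gamma/2$, so there are at least $\gamma\ell/4$ of them. This completes the proof of Theorem 2.1. ∎

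## 7. Confidence-rated Boosting with Exact Pricing

The weak learner above need not return the best hypothesis of a fixed class, and the solver was required to return vertices. For confidence-rated hypotheses and a single LP, we can remove both qualifications.

Call a formulation *normalized* if its master has the form

$$\min\ \beta+c_0\cdot y\quad\text{s.t.}\quad y\in Q_0,\quad\beta\in\mathbb R,\quad h_s\cdot u(y)\le\beta\quad(s\le t).$$

In the primal, this says that the ensemble weights sum to one, as in the $\nu$-LP of LPBoost and in (3). Some such condition is needed once arbitrary optimal solutions are allowed. If the cost is zero and $\beta$ is constant, a solver could choose the feasible point of maximum entropy and do the boosting itself.

*Exact pricing* over a class $\mathcal H$ returns a column of maximum edge in $\mathcal H$. The run begins at a fixed distribution, and stops when the returned column satisfies its constraint at the current master solution.

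**Theorem 7.1.** *There is an absolute constant $C$ for which the following holds. Let $K\gamma\le2^{-15}$, $T\ge2$ and $\gamma^6\ell\ge C\ln^4\ell\,\ln^3T$. Fix a formulation of resolution $K$ and a deterministic measurable rule for choosing optimal solutions of its masters. Assume that the rule returns vertices or that the formulation is normalized.*

*Then there is a finite class $\mathcal H\subset[-1,1]^\ell$, closed under negation and with optimal hard margin at least $\gamma$, such that under exact pricing every ensemble of the first $T$ columns has $\rho_{1/2}\le\gamma/3$.*

*Proof.* We generate columns as perturbed tangents of a strongly convex function, and then show that they are the exact answers for a suitable class.

Draw $q$ uniformly from $[2/3,4/3]^\ell$ and let $p=q/\|q\|_1$. Put $\lambda=\ln(1+\ell)$ and $\theta=\gamma/(16\lambda)$. On $\Delta$, define

$$\psi(v)=\sum_i(v_i+1/\ell)\ln(1+\ell v_i),\qquad f(v)=\tfrac14\|v-p\|_1+\theta\psi(v)+\gamma/8 .$$

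We have $0\le\psi\le2\lambda$, and the partial derivatives of $\psi$ lie in $[1,1+\lambda]$. By Cauchy–Schwarz, its Hessian form $\sum_id_i^2/(v_i+1/\ell)$ is at least $\|d\|_1^2/2$. Define the vector $g(u)$ by requiring, for all $v\in\Delta$,

$$g(u)\cdot v=\tfrac14\,\mathrm{sgn}(u-p)\cdot(v-p)+\theta\big[\psi(u)+\nabla\psi(u)\cdot(v-u)\big]+\gamma/8 .$$

The bracket lies in $[-\lambda,3\lambda]$. Hence $\|g(u)\|_\infty\le1/2+\gamma$, and

$$g(u)\cdot u=f(u),\qquad g(u)\cdot v\le f(v)-\tfrac\theta4\|u-v\|_1^2,\qquad-g(u)\cdot v\le f(v)-\gamma/8. \tag{11}$$

Let $\Lambda$ and the law of $J$ be as in Section 6. Put $\tau=2^{-13}\theta\gamma^2$ and $\sigma=\tau/(10\Lambda)$. Consider an auxiliary run that ignores the stopping rule and answers the query $u_t$ with

$$h_t=g(u_t)+\zeta_t+5\sigma J_t\mathbf 1,$$

where $\zeta_t$ is uniform on $[0,\tau/2]^\ell$ and all draws are independent. The entries of $h_t-g(u_t)$ lie in $[0,\tau]$. The run lasts $T$ rounds, unless a master yields no query. In that case pad it with independent uniform columns, counted as irregular.

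*All queries are far with positive probability.* Raising $J_t$ by one raises every edge of $h_t$ by $5\sigma$. So (7) holds with $W=\Delta$, a round being regular when $J_t<\Lambda$. The hypothesis on $\ell$ gives $\kappa+1\le\ell/\ln\ell$. Thus with probability at least $7/8$, at most $\kappa$ columns are tight at any master solution. On this event, we claim that every query after the first lies in the span of $u(F)$ for a face $F$ with $\dim u(F)\le\kappa$. For vertices this follows from Lemma 5.1.

In the normalized case, let $(y,\beta)$ be optimal, with $y$ in the relative interior of a face $F$ of $Q_0$. By duality, there is a convex combination $z$ of the tight columns such that $y$ minimizes $c_0\cdot y+z\cdot u(y)$ over $Q_0$. This function is then constant on $F$. The set $Z_F$ of all $z$ that make it constant on $F$ is either empty or an affine subspace of codimension $\dim u(F)$.

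The columns have a joint density, and there are finitely many faces. So almost surely, for every $F$, no convex hull of at most $\dim u(F)$ columns meets $Z_F$. Hence $\dim u(F)$ is less than the number of tight columns, which proves the claim.

Now apply Lemma 5.2, with $\delta=1$, to these spans and to the span of the starting distribution. All queries are far with probability at least $7/8-2\cdot8^{-\ell}>0$. Fix such a realization. In it, $f(u_t)\ge5\gamma$ for every query.

*The answers are exact.* Let $t^*$ be the first $t\le T$ at which there is no query or

$$\max_{s<t}h_s\cdot u_t\ge f(u_t)-\gamma/16 ,$$

and let $t^*=T+1$ if there is no such $t$. Define

$$\mathcal H=\{\pm h_s:s<t^*\}\cup\{\pm\gamma\mathbf 1\}.$$

The column $\gamma\mathbf 1$ has hard margin $\gamma$.

For $s<t<t^*$, the function $v\mapsto f(v)-h_s\cdot v$ is 2-Lipschitz in the 1-norm. It is nonpositive at $u_s$ and exceeds $\gamma/16$ at $u_t$, so $\|u_s-u_t\|_1>\gamma/32$. By (11),

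$$h_t\cdot u_s\le f(u_s)-2^{-12}\theta\gamma^2+\tau<f(u_s)\le h_s\cdot u_s .$$

Earlier columns also have edge below $f(u_s)$ on $u_s$, by the definition of $t^*$. So do the negated columns, by (11), and so do $\pm\gamma\mathbf 1$. Thus $h_s$ is the unique exact answer to $u_s$ for each $s<t^*$.

If $t^*\le T$ and there is a query at $t^*$, the same comparisons show that its exact answer is a column already generated, so the run stops. Finally, $p\in\Delta_{1/2}$ and $p\cdot h_s\le f(p)+\tau\le\gamma/4+\tau\le\gamma/3$ for all $s<t^*$. ∎

## 8. Discussion and Extensions

We have shown that a fixed linear program can boost at the rate of the entropy-based methods, and we have determined the order of the smallest one that does. Upper and lower bounds on the costs leave the resolution at 3, so they cannot give a worst-case guarantee, however well they perform on typical data. A formulation must either have about $1/\gamma$ levels of cost per example or be rewritten repeatedly. Auxiliary variables supply these levels with logarithmically many inequalities. With only $K$ levels, about $(K\gamma)^{-2}$ stages are necessary and sufficient.

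The results are worst-case statements about training. We have not optimized the constants, and we have not tested LP (3) experimentally. The exponent $1/3$ in the lower bound may not be optimal, and the tradeoff between stages and resolution is shown to be tight only for fixed $\nu\le1/2$. The lower bounds assume that generated columns remain in the master. Theorem 7.1 covers interior point solvers run to optimality on a normalized LP, but not methods that query analytic centers or averages of past dual solutions. It would be interesting to know whether a simple rule for deleting columns allows an LP of linear size to boost.
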